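\documentclass[letterpaper,journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sg}[1]{\left\lceil #1\right\rfloor}

\title{One MIMO Super-Twisting Controller for Two Constant Control Matrices: Only the Sign of the Determinant Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how different two plants can be if one MIMO Super-Twisting controller, with componentwise nonlinearities and full gain matrices, is to stabilize both. For square plants of relative degree one, whose control matrices differ by a constant regular left factor, such gains exist if and only if that factor has positive determinant. Convergence is global and in finite time, and Lipschitz perturbations with any prescribed bound can be rejected. In particular, with an even number of inputs a single controller works for $G$ and for $-G$, and indeed for every constant multiple $\sigma G$ with $|\sigma|\ge1$. It uses no adaptation, switching logic or dither. Without perturbations, the same holds for the continuous homogeneous versions of negative degree, while no linear PI controller stabilizes both $G$ and $-G$. The proof is by averaging, and the gains involve small parameters whose thresholds are not computed.
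\end{abstract}

\section{Introduction}

The Super-Twisting algorithm \cite{Lev93} rejects Lipschitz perturbations in finite time with a continuous control signal. In the scalar case the designer needs to know the sign of the control coefficient. It is natural to expect that a MIMO version needs a control direction too, and the available designs assume one.

The unit-vector algorithm of \cite{NagEdw14} was extended to uncertain symmetric positive definite control matrices in \cite{Vid16}, to small asymmetries in \cite{Kei19}, and to time and state dependent matrices with positive definite symmetric part in \cite{MorRio22}. These works use scalar gains. Full gain matrices are computed by LMIs in \cite{Ger24,Ger25,NunHsu26}, for a polytope of control matrices of full rank.

Garc\'ia-Mathey and Moreno \cite{GarMor22} introduced the controller studied here. It has componentwise nonlinearities, three full gain matrices, and a homogeneity degree $l\in[-1,0]$ that connects the Super-Twisting algorithm to the linear PI law. Their uncertainty is a constant left factor of the control matrix, lying in a diagonally dominant (after scaling) interval family. They suggest that the coupling in the gains might be used to counteract the uncertainty. None of the uncertainty sets mentioned so far can contain both $G$ and $-G$.

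Unknown control directions are usually handled by adding a mechanism to the controller, such as a Nussbaum gain \cite{Nus83}, switching driven by a monitoring function \cite{Oli10}, or a periodic dither \cite{SchKrs13}. Two given linear plants can also be stabilized by one linear compensator of unrestricted order, under a parity interlacing condition \cite{Vid82}.

In this paper we determine which \emph{pairs} of constant left factors can be stabilized by the controller of \cite{GarMor22}, with nothing added to it. For every $l\in[-1,0)$ the only obstruction is the sign of the determinant. Thus, in even dimension, reversing all the inputs need not destroy stability. This requires both the coupling and the nonlinearity, since it is impossible with diagonal gains and impossible for $l=0$. To our knowledge, no Super-Twisting controller with fixed gains was known to have this property.

\subsection{Notation and preliminaries}

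We write $\sg{x}^d=|x|^d\sign x$, componentwise for vectors, and
\[
p=1-l\in[1,2],\qquad \phi(x)=\sg{x}^{1/p},\qquad \psi(x)=\sg{x}^{(2-p)/p}.
\]
A component of $\sg{x}^0$ takes the value $[-1,1]$ at zero, so that solutions are those of Filippov. Stability always refers to all solutions. Homogeneity refers to the dilation $(x,z)\mapsto(\kappa^px,\kappa z)$, under which time scales by $\kappa^{p-1}$. The letters $c$ and $\bar c$ denote positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. Finally,
\[
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
S=I-a\Sigma,\quad
A_a=JS=\begin{bmatrix}-a&1\\-1&a\end{bmatrix}.
\]

\section{Problem formulation and main results}

As in \cite{GarMor22}, the plant is
\begin{equation}\label{eq:plant}
\dot x=\Upsilon G_0(t,x)u+\delta(t),\qquad x,u\in\R^m,
\end{equation}
where $G_0$ is known, continuous and regular, $\Upsilon$ is constant, regular and uncertain, and $\delta$ is Lipschitz with $|\dot\delta|\le C$. No sign or dominance condition is imposed on $\Upsilon$.

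\subsection{Control structure}

The controller is
\begin{equation}\label{eq:control}
u=G_0^{-1}(t,x)\bigl(-\mathcal K\phi(x)+\mathbb Bv\bigr),\qquad \dot v\in-K_I\psi(x),
\end{equation}
where the \emph{gains} $\mathcal K,\mathbb B,K_I$ are constant regular $m\times m$ matrices. With $z=v+(\Upsilon\mathbb B)^{-1}\delta$ and $\Delta=(\Upsilon\mathbb B)^{-1}\dot\delta$, the closed loop is
\begin{equation}\label{eq:loop}
\dot x=\Upsilon\bigl(-\mathcal K\phi(x)+\mathbb Bz\bigr),\qquad \dot z\in-K_I\psi(x)+\Delta .
\end{equation}
We say that the gains \emph{stabilize} $\Upsilon$ if the origin of \eqref{eq:loop} is globally asymptotically stable for $\Delta=0$.

\subsection{Existence conditions for common gains}

\begin{thm}\label{thm:pair}
Let $\Upsilon_1,\Upsilon_2\in\R^{m\times m}$ be regular.
\begin{enumerate}
\item For $l\in[-1,0)$, there are gains that stabilize both $\Upsilon_1$ and $\Upsilon_2$ if and only if
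\begin{equation}\label{eq:det}
\det\Upsilon_1\,\det\Upsilon_2>0 .
\end{equation}
\item For $l=0$, there are such gains if and only if \eqref{eq:det} holds and $\Upsilon_2$ is not a negative multiple of $\Upsilon_1$.
\end{enumerate}
These gains also stabilize every $\Upsilon$ in some neighborhood of $\{\Upsilon_1,\Upsilon_2\}$, in finite time if $l<0$. On this neighborhood, \eqref{eq:loop} is Input-to-State Stable with respect to $\Delta$ if $l>-1$. If $l=-1$ and $C$ is given, the gains can be scaled so that global finite-time stability holds for all $|\dot\delta|\le C$.
\end{thm}

When only a scalar factor is uncertain, its sign may be unknown and its size unbounded.

\begin{thm}\label{thm:sign}
Let $m$ be even, $l\in[-1,0)$, and let $\Upsilon_0$ be regular. Let $C\ge0$ be arbitrary if $l=-1$, and $C=0$ otherwise. There is one set of gains for which the origin of \eqref{eq:loop} is globally finite-time stable for every
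\[
\Upsilon=\sigma\Upsilon_0,\qquad \sigma\in(-\infty,-1]\cup[1,\infty),
\]
and every perturbation with $|\dot\delta|\le C$.
\end{thm}

By Theorem \ref{thm:pair}, no gains stabilize both $\Upsilon_0$ and $-\Upsilon_0$ if $m$ is odd or if $l=0$. Both theorems are proved in Section \ref{sec:proof}.

\subsection{Gain design}

The gains of Theorem \ref{thm:sign} are built from $m/2$ copies of a planar block:
\begin{equation}\label{eq:gains}
\mathcal K=\mathbb B=L\,\Upsilon_0^{-1}\diag(A_a,\dots,A_a),\qquad
K_I=L\epsilon\,\diag(E,\dots,E).
\end{equation}
The parameters are selected in the following order.
\begin{enumerate}
\item Take $a>0$ small.
\item Define $E$ by \eqref{eq:E} below, with $\nu>0$ small. This requires only quadratures along one closed planar curve.
\item Take $\epsilon>0$ small.
\item Take $L>0$ with $L^2\epsilon^2\ge\|A_a^{-1}\|C$.
\end{enumerate}

\subsection{Discussion of the results}

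With diagonal gains and $\Upsilon=\pm I$, the loop splits into scalar loops, and each of them fails for one sign. Static feedback $u=u(x)$ fails for $G_0=I$, because changing the sign of $\Upsilon$ reverses time. The dissipation inequality of \cite{GarMor22} cannot hold for both signs with the same storage weights, as it is odd in $\Upsilon$.

The mechanism behind Theorem \ref{thm:sign} can be described informally. The matrix $A_a$ produces a fast oscillation, damped in one channel and equally antidamped in the other. The slow integral term deforms this oscillation, so that one channel has a slightly smaller amplitude. Since $\phi$ is steeper at small amplitudes, that channel prevails. Reversing the inputs exchanges the damped and the antidamped channel, but it also exchanges the amplitudes. The net damping is therefore \emph{even} in the sign of the control matrix. It is measured by the constant $\gamma$ in Lemma \ref{lem:gamma}, which vanishes for $l=0$.

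Our results concern existence, not performance. The design \eqref{eq:gains} has oscillatory transients, the neighborhoods in Theorem \ref{thm:pair} may be small, and $\Upsilon$ has to be constant. The results therefore complement the designs for large convex uncertainty sets and do not replace them.

\section{Example}

The uncalibrated camera of \cite{Kei19,GarMor22} has $m=2$, $G_0=I$ and $\Upsilon=\cos\theta\,I+\sin\theta\,J$, where $\theta$ is the misalignment angle. The conditions of \cite{GarMor22} cover $|\theta|<45^\circ$. For a linear PI law with any gain matrices, the stable angles lie in an open half circle, because $\tr(\Upsilon\mathcal K)$ must be positive.

By Theorem \ref{thm:pair}, any two angles admit a common Super-Twisting controller. For $\theta\in\{0^\circ,180^\circ\}$, that is, a camera that may have been mounted upside down, the controller is
\[
u=L\begin{bmatrix}-a&1\\-1&a\end{bmatrix}\bigl(v-\sg{x}^{1/2}\bigr),\qquad
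\dot v=-L\epsilon E\sign x,\qquad
E\approx\begin{bmatrix}2&-1\\4&-2\end{bmatrix}.
\]
The small difference between $E$ and this nilpotent matrix is essential, and is specified by \eqref{eq:E}. By Theorem \ref{thm:sign}, the controller also tolerates an unknown magnification $|\sigma|\ge1$. We do not decide whether one controller can cover a whole arc of angles longer than $180^\circ$.

\section{Stability analysis}\label{sec:proof}

We first settle necessity and robustness. Then we solve the planar problems $\Upsilon_1=I$, $\Upsilon_2=-\diag(c_1,c_2)$ with $c_i>0$, of which the case $c_1=c_2$ is the difficult one. An induction on $m$ completes the proof.

\subsection{Necessity and robustness}\label{sub:nec}

We use the converse Lyapunov theorem for homogeneous, upper semicontinuous inclusions with nonempty compact convex values \cite{Ros92,Nak02,Ber14}, in the following form.

\begin{lem}\label{lem:conv}
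If the gains stabilize $\Upsilon$, there is a continuous positive definite function $V(x,z)$, homogeneous of degree one and $C^1$ outside the origin, such that $\nabla V\cdot f\le-cV^{2-p}$ for every velocity $f$ of \eqref{eq:loop} with $\Delta=0$.
\end{lem}

The gradients $\nabla_xV$ and $\nabla_zV$ have degrees $1-p$ and $0$. Hence, for all matrices close to $\Upsilon$,
\[
\dot V\le-\tfrac c2V^{2-p}+\bar c\,|\Delta| .
\]
Multiplying the three gains by $L$ is equivalent, after a change of time, to dividing $\Delta$ by $L^2$. This proves all the assertions of Theorem \ref{thm:pair} that follow item 2).

The necessity of \eqref{eq:det} comes from the classical index condition \cite{Kra84}.

\begin{lem}\label{lem:deg}
If the gains stabilize $\Upsilon$, then $\det(\Upsilon\mathbb BK_I)>0$.
\end{lem}
\begin{proof}
Let $f$ be the unperturbed vector field. If $p=2$, replace $\sign$ by a steep saturation. By upper semicontinuity, $\nabla V\cdot f<0$ still holds on the unit sphere. Euler's identity gives $\nabla V\cdot(px,z)=V>0$. So on the sphere $f$ is homotopic, without zeros, to $-(px,z)$, which has degree $(-1)^{2m}=1$. Now deform $\mathcal K$ to $0$ and $\psi(x)$ to $x$ linearly. This creates no zeros on the sphere, and turns $f$ into $(\Upsilon\mathbb Bz,-K_Ix)$, whose degree is $\sign\det(\Upsilon\mathbb BK_I)$.
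\end{proof}

\subsection{Planar loops with a slow integrator}

From here on $p\in(1,2]$, except in the last paragraph of the paper. We study
\begin{equation}\label{eq:planar}
\dot x=A\bigl(z-\phi(x)\bigr),\qquad \dot z=-\epsilon Es+\Delta,\qquad s(t)\in\psi(x(t)),\qquad x,z\in\R^2,
\end{equation}
where $\Delta=0$ if $p<2$, and $|\Delta(t)|\le\epsilon^2$ if $p=2$. This class of systems is invariant under the dilation. A \emph{frozen solution} is a solution $(x,s)$ for $\epsilon=0$, so that $z$ is constant.

All solutions are global, since the right-hand side grows at most linearly. A sequence of solutions with bounded initial states and convergent parameters has a subsequence that converges to a solution of the limit system, locally uniformly in $(x,z)$ and weakly in $s$. The words ``by continuity'' refer to this fact. Uniqueness of solutions is not assumed.

Let $\|z\|=\max\{|\lambda_1^\top z|,|\lambda_2^\top z|\}$ be a norm. Call $\lambda\in\{\pm\lambda_1,\pm\lambda_2\}$ \emph{active} at $z$ if $\lambda^\top z=\|z\|$. Let $r(x)$ be continuous, positive definite and homogeneous of degree one, and for $\mu>0$ put
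\[
V=\|z\|+\mu\epsilon\,r(x).
\]
The next lemma follows the approach to singular perturbations of \cite{Art96}. Hypothesis (A1) takes care of the large oscillations, where compactness is lost.

\begin{lem}\label{lem:avg}
Suppose that there are $\mu,\rho,c,t_0>0$ with the following properties.
\begin{enumerate}
\item[(A1)] For all small $\epsilon>0$, every solution with $r(x(0))=1$ and $\|z(0)\|\le\rho$ satisfies $V(t)\le(1-c\epsilon)V(0)$ for some $t\le t_0$.
\item[(A2)] On every frozen solution with $\|z\|=1$, the function
\[
\min_{\lambda\text{ active at }z}\int_0^t\lambda^\top Es\,d\tau-\mu\,r(x(t))
\]
is unbounded above.
\end{enumerate}
Then the origin of \eqref{eq:planar} is globally finite-time stable for all small $\epsilon>0$.
\end{lem}
\begin{proof}
We claim that there is $t_1$ such that, for small $\epsilon$, every solution with $\|z(0)\|=1$ and $r(x(0))\le1/\rho$ satisfies $V(t)\le V(0)-\epsilon$ for some $t\le t_1$. Otherwise there are $\epsilon_n\to0$ and solutions with $V_n(t)>V_n(0)-\epsilon_n$ on $[0,n]$. A subsequence converges to a frozen solution, with
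\[
\bigl(z_n(t)-z_n(0)\bigr)/\epsilon_n\to-E\int_0^ts\,d\tau .
\]
For fixed $t$ and large $n$, every $\lambda$ active at $z_n(t)$ is active at the limit $z$. Hence
\[
\|z_n(t)\|-\|z_n(0)\|\le\max_{\lambda\text{ active at }z}\lambda^\top\bigl(z_n(t)-z_n(0)\bigr).
\]
Dividing by $\epsilon_n$ and passing to the limit shows that the function in (A2) is at most $1$, a contradiction.

Fix a small $\epsilon$. By the claim, (A1) and homogeneity, from any nonzero state $V$ is reduced by a fixed factor within a time $O(V^{p-1})$, and it stays $O(V)$ meanwhile. Summing a geometric series, the origin is reached in a time $O(V(0)^{p-1})$, with $V\le\bar cV(0)$ until then. Applying this bound from arbitrarily small states shows that no solution leaves the origin.
\end{proof}

We take $A$ close to $\pm J$. Define
\[
\Phi(x)=\tfrac p{p+1}\bigl(|x_1|^{1+1/p}+|x_2|^{1+1/p}\bigr),\qquad g(x)=\phi'(x_1)-\phi'(x_2),
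\]
and let $H_z(x)$ be $\Phi(x)-z^\top x$ minus its minimum. Then $w:=\nabla H_z=\phi(x)-z$, and on frozen solutions
\begin{equation}\label{eq:Hdot}
\dot H_z=-w^\top Aw .
\end{equation}
For $A=\pm J$, a frozen solution either rests at $\sg{z}^p$ or runs periodically along a convex level curve of $H_z$. In particular, $x(t)$ is then determined by $x(0)$. Note that $g(x)$ has the sign of $|x_2|-|x_1|$, because $p>1$.

\begin{lem}\label{lem:ham}
Over one period of a nonconstant frozen solution with $A=\pm J$:
\begin{enumerate}
\item[(a)] $z_i\oint s_i\,dt>0$ if $z_i\ne0$;
\item[(b)] $\oint(w_1^2-w_2^2)\,dt$ has the sign of $|z_2|-|z_1|$ if $|z_1|\neq|z_2|$.
\end{enumerate}
\end{lem}
\begin{proof}
The integrals do not depend on the orientation, so let $\dot x_1=-w_2$ and $\dot x_2=w_1$.

(a) By symmetry take $i=1$ and $z_1>0$. Over each interior value of $x_2$ the curve has two points, with $w_1=w_+>0$ and $w_1=-w_-<0$. Equality of $H_z$ at these points reads
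\[
\int_0^{w_+}\tau|z_1+\tau|^{p-1}d\tau=\int_0^{w_-}\tau|z_1-\tau|^{p-1}d\tau ,
\]
so $w_+<w_-$. Since $dt=|dx_2|/|w_1|$, the quantity $\oint s_1dt$ is the integral over $x_2$ of
\[
\frac{\sg{z_1+w_+}^{2-p}}{w_+}+\frac{\sg{z_1-w_-}^{2-p}}{w_-}\ \ge\ w_+^{1-p}-w_-^{1-p}>0 .
\]

(b) The curve bounds a region $\Omega=\{\Phi(x)-z^\top x\le h\}$. By Green's formula the integral equals $\iint_\Omega g\,dx$. In polar coordinates this is
\[
\frac12\int_{|\xi|=1}g(\xi)F(\xi)\,d\xi,\qquad F(\xi)=\int_{t_-}^{t_+}|t|^{1/p}dt ,
\]
where $[t_-,t_+]=\{t:\Phi(\xi)|t|^{1+1/p}-qt\le h\}$ and $q=|z^\top\xi|$. We set $F=0$ if this interval is empty.

For fixed $\Phi(\xi)$, the value $F$ is nondecreasing in $q$, and strictly increasing where it is positive. Indeed, if $h\le0$, the interval lies in $[0,\infty)$ and grows with $q$. If $h>0$, then $t_-<0<t_+$ and
\[
F=\frac{p\,\bigl(2h+q(t_++t_-)\bigr)}{(p+1)\Phi(\xi)},
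\]
where both $t_\pm$ increase with $q$ and $t_++t_-=0$ for $q=0$.

Finally, $\Phi(\Sigma\xi)=\Phi(\xi)$, $g(\Sigma\xi)=-g(\xi)$, and
\[
(z^\top\xi)^2-(z^\top\Sigma\xi)^2=(z_2^2-z_1^2)(\xi_2^2-\xi_1^2).
\]
So $g(\xi)[F(\xi)-F(\Sigma\xi)]$ is zero or has the sign of $|z_2|-|z_1|$. It is nonzero for almost every line that meets the interior of $\Omega$.
\end{proof}

\begin{lem}\label{lem:pers}
Let $A^*=\pm J$. Suppose that $\int_0^t\eta_0^\top s\,d\tau\to+\infty$ on every frozen solution for $(A^*,z^*)$. Then for every bounded set $X$ there is $t_0$ with the following property. For $(A,z,\eta)$ near $(A^*,z^*,\eta_0)$, every frozen solution starting in $X$ has $\int_0^t\eta^\top s\,d\tau\ge1$ for some $t\le t_0$.
\end{lem}
\begin{proof}
Otherwise a limit of solutions would have $\int_0^t\eta_0^\top s\,d\tau\le1$ for all $t$.
\end{proof}

We use this lemma by concatenation. If a bounded solution eventually consists of arcs of bounded duration, each adding at least a fixed positive amount to $\int\eta^\top s$, then this integral tends to $+\infty$.

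\subsection{Two unequal negative gains}

\begin{prop}\label{prop:unequal}
If $c_1,c_2>0$ and $c_1\ne c_2$, there are gains that stabilize both $I$ and $-\diag(c_1,c_2)$.
\end{prop}
\begin{proof}
Let $k^{p+1}=c_1/c_2$. As $k\ne1$, there is $D=\diag(d_1,d_2)$ with $d_1+d_2>0$ and $kd_1+d_2/k<0$. Take $\mathcal K=\mathbb B=J+aD$ and $K_I=\epsilon I$. For the second plant, divide $x_1$ by $k^p$ and $z_1$ by $k$, and multiply time by $c_2k$. This gives \eqref{eq:planar} with $A=-J-a\diag(kd_1,d_2/k)$ and a positive diagonal $E$.

It therefore suffices to verify (A1) and (A2) for $A=\pm J+aD$, with $D$ diagonal, $\tr D>0$, $E$ positive diagonal and $a>0$ small. We use the maximum norm and $r=\Phi^{1/(p+1)}$.

For $a=0$ and $z=0$, the orbit $r=1$ has a period $T_0$, and $\oint w^\top Dw\,dt=\tr D\oint w_1^2dt>0$. By \eqref{eq:Hdot} and continuity, for all small $a$ and $z$, frozen solutions with $r(x(0))=1$ satisfy
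\begin{equation}\label{eq:drop}
H_z(x(T_0))\le H_z(x(0))-ca .
\end{equation}
By homogeneity there is then a level $h$, independent of $a$, such that for $\|z\|=1$ every point with $H_z\ge h$ starts an arc on which $H_z$ drops by at least $ca$. Thus every frozen solution reaches $\{H_z\le h\}$. Arcs starting on the level $h$ end below it and have uniformly bounded duration. So the solution remains afterwards in a ball independent of $a$.

The active vectors are $\lambda=\sign(z_i)e_i$ with $|z_i|=1$, and $E^\top\lambda$ is a positive multiple of $\lambda$. For $a=0$ we have $\int_0^t\lambda^\top s\,d\tau\to+\infty$, at the equilibrium trivially and elsewhere by Lemma \ref{lem:ham}(a). Lemma \ref{lem:pers}, a finite cover of $\{\|z\|=1\}$ and concatenation give (A2) for small $a$ and any $\mu$.

Fix such an $a$. By \eqref{eq:drop} with $z=0$ and continuity, $r(x(T_0))\le1-c$ whenever $r(x(0))=1$ and $z(0),\epsilon$ are small. Also $\|z(T_0)-z(0)\|\le\bar c\epsilon$. Hence $V(T_0)-V(0)\le\epsilon(\bar c-\mu c)$, and a large $\mu$ gives (A1).
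\end{proof}

\subsection{Large oscillations for opposite control matrices}

Now let $A=\sigma A_a$, with $\sigma=\pm1$ and $0\le a\le1/2$. Put $f(x)=-A_a\phi(x)$ and $x\wedge y=x^\top Jy$. Then
\[
x\wedge f(x)=x^\top S\phi(x)>0\quad(x\ne0),\qquad f(\Sigma x)=-\Sigma f(x),\qquad \operatorname{div}f=ag .
\]
Along an orbit of $f$, the derivative of $\log|x|$ with respect to the polar angle is a continuous function of that angle and of $a$. It is $\pi$-periodic and odd about $\pi/4$, so its mean is zero. Hence the solution of $\omega'=f(\omega)$, $\omega(0)=(1,0)^\top$, has a period $T$ and is \emph{antiperiodic}: $\omega(\vartheta+T/2)=-\omega(\vartheta)$.

Both $\omega$ and $T$ depend continuously on $a$. The axes are crossed transversally, so the singularities of $g=g(\omega(\vartheta))$ are integrable, uniformly in $a$. All the integrals below are therefore continuous in $a$.

Let $Q=\omega\wedge\omega'>0$. Euler's identity for $f$ gives $Q'=agQ$. Put $U=S\omega/Q$, and let $Y$ and $\Psi$ be the antiperiodic primitives of $S\omega'/Q$ and $\psi(\omega)$. Then
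\begin{equation}\label{eq:YU}
(Y-U)'=agU .
\end{equation}
Define
\[
M=\int_0^T\psi(\omega)\bigl(U+\tfrac1pY\bigr)^\top d\vartheta,\qquad
N=\bigl(1+\tfrac1p\bigr)\int_0^T\psi(\omega)Y^\top d\vartheta .
\]
During a large oscillation, $M$ will govern the drift of $z$, and $N$ the drift of the amplitude. The whole design rests on the fact that they differ.

\begin{lem}\label{lem:gamma}
There are $m_0,\gamma>0$ such that, as $a\to0$,
\[
M,N\to m_0I,\qquad M-N=a\bigl(\gamma\Sigma+o(1)\bigr).
\]
\end{lem}
\begin{proof}
Integration by parts and \eqref{eq:YU} give $M-N=a\int_0^Tg\,\Psi U^\top d\vartheta$. It remains to evaluate the integrals at $a=0$. There $Q=1$ and $U=Y=\omega$. The functions $\omega_1,\Psi_2,g$ are even, and $\omega_2,\Psi_1$ are odd. A shift by $T/4$ rotates $\omega$ and $\Psi$ by a right angle and changes the sign of $g$. Hence $M=N=m_0I$ with $m_0=(1+\frac1p)\int_0^T\psi(\omega_1)\omega_1d\vartheta>0$, and $\int_0^Tg\Psi\omega^\top d\vartheta=\gamma\Sigma$ with
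\[
\gamma=4\int_0^{T/4}g\,\Psi_1\omega_2\,d\vartheta .
\]
On $[0,T/4]$ the product $\Psi_1\omega_2$ is strictly increasing. The function $g$ is odd about $T/8$ and positive on $(T/8,T/4)$. So $\gamma>0$.
\end{proof}

Introduce coordinates by $x=r^p\omega(\vartheta)$; this defines the function $r(x)$ used from now on. Since $A_az=(z^\top Y')\,\omega-(z^\top U)\,\omega'$, in the region where $|z|/r$ is small \eqref{eq:planar} becomes
\begin{equation}\label{eq:polar}
\frac{dr}{d\vartheta}=\frac{r\,z^\top Y'}{p\,(r-z^\top U)},\qquad
\frac{dt}{d\vartheta}=\frac{\sigma r^p}{r-z^\top U},\qquad
s=r^{2-p}\psi(\omega)\ \text{ a.e.}
\end{equation}
A \emph{turn} is an arc on which $\vartheta$ goes from some $\vartheta^\circ$ to $\vartheta^\circ+\sigma T$. Initial and final values are marked by ${}^\circ$ and ${}^+$.

\begin{lem}\label{lem:turn}
If $|z^\circ|/r^\circ$ and $\epsilon$ are small, the solution completes a turn in a time $O((r^\circ)^{p-1})$, and
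\begin{align}
z^+&=z^\circ-\epsilon EMz^\circ+O\bigl(\epsilon^2r^\circ+\epsilon|z^\circ|^2/r^\circ\bigr),\label{eq:zplus}\\
r^+&=r^\circ+\frac{\epsilon r^\circ}{p+1}\tr(EN)+O\bigl(\epsilon^2r^\circ+|z^\circ|^2/r^\circ\bigr).\label{eq:rplus}
\end{align}
For frozen solutions, uniformly in $a$,
\begin{equation}\label{eq:sint}
\int_{\rm turn}s\,dt=Mz+O\bigl(|z|^2/r^\circ\bigr).
\end{equation}
Moreover, let $|z_1^*|\ne|z_2^*|$ and $\varsigma=\sigma\sign(|z_2^*|-|z_1^*|)$. There are $\bar r,c>0$ such that, for all small $a$, all $z$ near $z^*$ and all $r^\circ\ge\bar r$, frozen solutions satisfy
\begin{equation}\label{eq:Hturn}
\varsigma\,(H_z^+-H_z^\circ)\ge ca .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:polar}, $dr/d\vartheta=O(|z|)$ and $dz/d\vartheta=O(\epsilon r)$. So $r$ stays comparable to $r^\circ$ during a turn, and one integration gives
\begin{align*}
r&=r^\circ+\tfrac1p(z^\circ)^\top(Y-Y^\circ)+O\bigl(\epsilon r^\circ+|z^\circ|^2/r^\circ\bigr),\\
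z&=z^\circ-\sigma\epsilon r^\circ E(\Psi-\Psi^\circ)+O\bigl(\epsilon|z^\circ|+\epsilon^2r^\circ\bigr).
\end{align*}
We have $s\,dt=\sigma\psi(\omega)\bigl(r+z^\top U+O(|z|^2/r)\bigr)d\vartheta$, and $\psi(\omega)$ has zero mean. Inserting the expansion of $r$ gives \eqref{eq:sint} and \eqref{eq:zplus}. The perturbation $\Delta$ contributes only $O(\epsilon^2r^\circ)$.

Next insert the expansion of $z$ in $dr/d\vartheta=z^\top Y'/p+O(|z|^2/r)$. The constant terms integrate to zero, the two factors $\sigma$ cancel, and the main term is
\[
-\frac{\epsilon r^\circ}p\int_0^T(Y')^\top E\Psi\,d\vartheta
=\frac{\epsilon r^\circ}p\int_0^TY^\top E\psi(\omega)\,d\vartheta
=\frac{\epsilon r^\circ}{p+1}\tr(EN).
\]
This proves \eqref{eq:rplus}.

For \eqref{eq:Hturn}, let $\Theta=r^p\bigl(\frac p{p+1}r-z^\top U\bigr)$. On frozen solutions, \eqref{eq:polar} and \eqref{eq:YU} give the exact identity $d\Theta/d\vartheta=a\,g\,r^pz^\top U$. Since $gU$ is antiperiodic, the expansion of $r$ yields
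\[
\Theta^+-\Theta^\circ=\sigma a\,(r^\circ)^{p-1}\Bigl[\int_0^Tg\,(z^\top Y)(z^\top U)\,d\vartheta+O\bigl(|z|^3/r^\circ\bigr)\Bigr].
\]
At $a=0$ the integral equals $\frac12(z_2^2-z_1^2)\int_0^Tg\,(\omega_2^2-\omega_1^2)\,d\vartheta$, and the last integral is positive. Hence $\varsigma(\Theta^+-\Theta^\circ)\ge ca$ in the stated range. A turn begins and ends on the same ray. On that ray, $\partial_r\Theta$ and $\partial_rH_z$ are both positive and comparable to $r^p$. This gives \eqref{eq:Hturn}.
\end{proof}

\subsection{Stabilization of opposite control matrices}

The next lemma says that bounded frozen solutions drive the integrator in the direction predicted by their equilibrium, even when that equilibrium is unstable. Note that $\psi$ equals $\sg{z}^{2-p}$ at the equilibrium.

\begin{lem}\label{lem:bounded}
Let $\mathcal C\subset\R^2\setminus\{0\}$ be compact, and suppose that every value of $\eta_0^\top\sg{z}^{2-p}$, $z\in\mathcal C$, is positive. There is $a_0>0$ such that, for $0<a\le a_0$, $|\eta-\eta_0|\le a_0$, $\sigma=\pm1$ and $z\in\mathcal C$, every bounded frozen solution satisfies $\int_0^t\eta^\top s\,d\tau\to+\infty$.
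\end{lem}
\begin{proof}
By compactness it suffices to treat $z$ near a given $z^*\in\mathcal C$.

\emph{Case $|z_1^*|=|z_2^*|$.} The hypothesis now means $\eta_0^\top z^*>0$. By \eqref{eq:sint} and Lemma \ref{lem:gamma}, there is $\bar r$, independent of small $a$, such that each turn starting with $r\ge\bar r$ adds at least $c$ to $\int\eta^\top s$. For $a=0$ and $z=z^*$, the mean of $s$ on every frozen solution is a positive multiple of $z^*$. This follows from Lemma \ref{lem:ham}(a) and the symmetry of the level curves. So Lemma \ref{lem:pers} applies to the initial states with $r\le\bar r$, and concatenation finishes this case.

\emph{Case $|z_1^*|\ne|z_2^*|$.} Choose $h_0>0$ such that $\eta^\top s\ge c$ on $\{H_z\le2h_0\}$ for $(z,\eta)$ near $(z^*,\eta_0)$. It is enough to show that bounded solutions eventually stay in this set.

Choose $h_1>h_0$, independent of small $a$, such that $H_z\ge h_1$ implies $r\ge\bar r$, with $\bar r$ as in \eqref{eq:Hturn}. Equation \eqref{eq:Hdot} reads $\dot H_z=\sigma a(w_1^2-w_2^2)$. Starting from $h_0\le H_z\le h_1$, follow the solution for one period of the corresponding solution with $a=0$. By Lemma \ref{lem:ham}(b) and continuity, if $a$ is small, $\varsigma H_z$ increases by at least $ca$ on this arc, while $H_z$ varies by at most $\bar ca<h_0$. Together with \eqref{eq:Hturn}, every point with $H_z\ge h_0$ thus starts an arc on which $\varsigma H_z$ increases by at least $ca$.

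If $\varsigma=1$, a bounded solution therefore never reaches $H_z\ge h_0$. If $\varsigma=-1$, every solution reaches $H_z<h_0$. Whenever it returns to the level $h_0$, it falls below that level again before exceeding $h_0+\bar ca<2h_0$.
\end{proof}

We can now define the integral gain. With $b=(1,2)^\top$ and $e_2=(0,1)^\top$, let
\begin{equation}\label{eq:E}
d=\frac1{2m_0}J(M+N)b,\qquad E=bd^\top+\nu\,e_2e_2^\top .
\end{equation}

\begin{prop}\label{prop:opposite}
For every small $a>0$, and then every small $\nu>0$, the matrix $E$ is regular and there is $\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$, the origin of \eqref{eq:planar} is globally finite-time stable both for $A=A_a$ and for $A=-A_a$.
\end{prop}
\begin{proof}
\emph{Step 1: choice of $a$.} As $a\to0$, we have $d\to d_0=(2,-1)^\top$. Since $d^\top(M+N)b=0$ and $d_0^\top\Sigma b=3$, Lemma \ref{lem:gamma} gives
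\begin{equation}\label{eq:key}
d^\top Mb=-d^\top Nb=\tfrac a2\bigl(3\gamma+o(1)\bigr)>0 .
\end{equation}
As $2-p<1$, we can fix $\beta>2$ with $\beta^{2-p}<2$. Consider the cones
\[
\mathcal C_1=\{z\ne0:z_2\ge|z_1|\},\qquad
\mathcal C_2=\{z_1>0,\ -z_1\le z_2\le\beta z_1\}.
\]
Then $e_2^\top\sg{z}^{2-p}>0$ on $\mathcal C_1$, and $d_0^\top\sg{z}^{2-p}>0$ on $\mathcal C_2$. Apply Lemma \ref{lem:bounded} to the unit vectors of each cone. By homogeneity its conclusion holds on the whole cone. Let $a_0$ serve for both, and let $q_1=(-\frac13,\frac13)^\top$. Fix $a\le a_0$ so small that \eqref{eq:key} holds, $d_1>0$, $|d-d_0|<a_0$, $d^\top M(-q_1)>0$, and $e_2^\top Mz>0$ on $\mathcal C_1$.

\emph{Step 2: choice of the norm and of $\nu$.} Let $q_2=(n,2n+1)^\top$. By \eqref{eq:key} we can take $n$ so large that $q_2\in\mathcal C_2$ and $d^\top Mq_2>0$. Let the unit ball of $\|\cdot\|$ be the parallelogram with vertices $\pm q_1,\pm q_2$.

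Its side $[q_1,q_2]$ lies in $\mathcal C_1$ and corresponds to $\lambda_1=(-2,1)^\top$. Since $\lambda_1^\top b=0$, we have $E^\top\lambda_1=\nu e_2$.

Its side $[-q_1,q_2]$ lies in $\mathcal C_2$, and $d^\top Mz>0$ on it. The corresponding $\lambda_2$ has $\lambda_2^\top b>0$, because $q_2-q_1=(n+\frac13)b$. Hence $E^\top\lambda_2$ is a positive multiple of $d+O(\nu)$.

The other two sides are symmetric to these. So, for small $\nu>0$ and every $\lambda$ active at $z\ne0$,
\begin{equation}\label{eq:active}
\lambda^\top EMz\ge c\|z\|,\qquad
\int_0^t\lambda^\top Es\,d\tau\to+\infty\ \text{ on bounded frozen solutions.}
\end{equation}
Moreover $\det E=\nu d_1>0$, and $\tr(EN)=d^\top Nb+O(\nu)<0$ by \eqref{eq:key}. Fix such a $\nu$.

\emph{Step 3: (A1).} By \eqref{eq:active} and compactness, $\|z-\epsilon EMz\|\le(1-c\epsilon)\|z\|$ for small $\epsilon$. Over a turn with $r^\circ=1$, equations \eqref{eq:zplus} and \eqref{eq:rplus} give
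\[
V^+-V^\circ\le\epsilon\Bigl[-c\|z^\circ\|+\bar c(1+\mu)\|z^\circ\|^2+\epsilon\bigl(\bar c-c\mu+\bar c\mu\epsilon\bigr)\Bigr],
\]
with $c,\bar c$ independent of $\mu$ and $\epsilon$. Choose $\mu$ with $\bar c-c\mu\le-2$, and then $\rho$ small. For $\|z^\circ\|\le\rho$ and small $\epsilon$, the bracket is at most $-\frac c2\|z^\circ\|-\epsilon$. This is (A1).

\emph{Step 4: (A2).} For bounded frozen solutions, (A2) follows from \eqref{eq:active}. Consider an unbounded one, and let $\bar r$ be large. Since $dr/d\vartheta$ is bounded for large $r$, the first passage through a sufficiently high value of $r$ ends a turn that lies in $\{r\ge\bar r\}$ and has $r^+>r^\circ$. The first equation of \eqref{eq:polar} is scalar, $T$-periodic, and Lipschitz in $r$. By comparison, each later turn lies above the preceding one, so the solution stays in $\{r\ge\bar r\}$.

By \eqref{eq:sint}, by \eqref{eq:rplus} with $\epsilon=0$, and by \eqref{eq:active}, each of these turns increases $\int\lambda^\top Es-\mu r$ by at least $c-O(1/\bar r)\ge c/2$, for every active $\lambda$. This proves (A2).

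All four steps are valid for both values of $\sigma$, and Lemma \ref{lem:avg} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Take the gains \eqref{eq:gains}, with $\epsilon\le\epsilon_0$ and $L^2\epsilon^2\ge\|A_a^{-1}\|C$. For $\Upsilon=\sigma\Upsilon_0$, the loop splits into $m/2$ planar loops. In the time $|\sigma|Lt$, each is of the form \eqref{eq:planar}, with $A=\sign(\sigma)A_a$ and with $\epsilon/|\sigma|\le\epsilon_0$ in place of $\epsilon$. Its perturbation is bounded by $\|A_a^{-1}\|C/(\sigma L)^2\le(\epsilon/|\sigma|)^2$. Proposition \ref{prop:opposite} applies.
\end{proof}

\subsection{Higher dimensions}

The remaining channels are closed one at a time, as in the hierarchy of controls method \cite{Utk92}. We use a Lyapunov function of maximum type \cite{Jia96}. Recall that the scalar loop
\begin{equation}\label{eq:scalar}
\dot x_1=\alpha\bigl(z_1-\phi(x_1)\bigr),\qquad \dot z_1\in-\psi(x_1),\qquad\alpha>0,
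\end{equation}
is globally asymptotically stable. This follows from the invariance principle, applied to $\int_0^{x_1}\psi+\alpha z_1^2/2$ (see also \cite{MorOso12}).

\begin{lem}\label{lem:add}
Let $\Upsilon=\begin{bmatrix}\alpha&\Upsilon_{12}\\ \Upsilon_{21}&\Upsilon_{22}\end{bmatrix}$ with a scalar $\alpha>0$. Suppose that $(\mathcal K',\mathbb B',K_I')$ stabilize $\Upsilon'=\Upsilon_{22}-\Upsilon_{21}\Upsilon_{12}/\alpha$. Then the gains $\diag(k,\mathcal K')$, $\diag(k,\mathbb B')$, $\diag(k,K_I')$ stabilize $\Upsilon$ for all large $k$.
\end{lem}
\begin{proof}
Write $x=(x_1,x')$, $z=(z_1,z')$, $e=\Upsilon_{21}x_1/\alpha$ and $\xi=x'-e$. With $u'=-\mathcal K'\phi(\xi+e)+\mathbb B'z'$, the closed loop is
\begin{align*}
\dot x_1&=k\alpha\bigl(z_1-\phi(x_1)\bigr)+\Upsilon_{12}u', &\dot z_1&\in-k\psi(x_1),\\
\dot\xi&=\Upsilon'u', &\dot z'&\in-K_I'\psi(\xi+e).
\end{align*}
Let $V_1(x_1,z_1)$ and $V_2(\xi,z')$ be the functions of Lemma \ref{lem:conv} for \eqref{eq:scalar} and for $\Upsilon'$. We have $|e|\le\bar cV_1^p$. By upper semicontinuity and homogeneity, there is $\kappa>0$, independent of $k$, such that $\dot V_2\le-cV_2^{2-p}$ wherever $V_1\le\kappa V_2$. Wherever $V_1\ge\kappa V_2$ we have $|u'|\le\bar cV_1$, and so $\dot V_1\le(-kc+\bar c)V_1^{2-p}$. For large $k$, the function $W=\max\{V_1,\kappa V_2\}$ thus satisfies $\dot W\le-cW^{2-p}$ almost everywhere outside the origin.
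\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
The necessity of \eqref{eq:det} follows from Lemma \ref{lem:deg}, and the robustness assertions were proved in Section \ref{sub:nec}. The existence of common gains is not affected by multiplying both matrices on the right by one regular matrix, or by permuting the rows of both in the same way.

1) Assume \eqref{eq:det}, and use induction on $m$. For $m=1$ the result follows from \eqref{eq:scalar}. Let $m\ge2$.

Suppose first that some row of $\Upsilon_2$, say the first, is not a negative multiple of the same row of $\Upsilon_1$. Then some vector has a positive product with both rows. Multiply both matrices on the right by a regular matrix having this vector as its first column. Now both have a positive $(1,1)$ entry, and their Schur complements satisfy \eqref{eq:det}. By induction the complements have common gains, and Lemma \ref{lem:add} extends these gains to dimension $m$.

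Otherwise, right multiplication by $\Upsilon_1^{-1}$ gives $\Upsilon_1=I$ and $\Upsilon_2=-\diag(c_1,\dots,c_m)$ with all $c_i>0$. By \eqref{eq:det}, $m$ is even. Group the channels in pairs and use block diagonal gains. A pair with unequal $c_i$ is covered by Proposition \ref{prop:unequal}. A pair with equal $c_i$ is covered by Proposition \ref{prop:opposite}, taking both $\epsilon$ and $\epsilon/c_i$ below $\epsilon_0$.

2) For $l=0$ the closed loop is linear, with trace $-\tr(\Upsilon\mathcal K)$. This cannot be negative both for $\Upsilon_1$ and for a negative multiple of it. Conversely, let $\Upsilon_1=I$, $\det\Upsilon_2>0$, and suppose that $\Upsilon_2$ is not a negative multiple of $I$. Sourour's theorem \cite{Sou86} states that a regular nonscalar matrix is a product of two matrices with arbitrarily prescribed eigenvalues, provided that the product of all these eigenvalues equals its determinant. Hence $\Upsilon_2=R_1R_2$, where $R_1$ and $R_2$ are real and have positive eigenvalues. For a positive multiple of $I$ such a factorization is trivial. Take $\mathcal K=\mathbb B=R_2^{-1}$ and $K_I=I$. For either plant, the closed-loop eigenvalues $\zeta$ solve $\zeta^2+\lambda\zeta+\lambda=0$, where $\lambda>0$ is an eigenvalue of $R_2^{-1}$ or of $R_1$. Their real parts are therefore negative.
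\end{proof}

\end{document}
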